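# The exact Ky Fan rate of Tikhonov regularization with Besov sparsity constraints under a two-sided smoothing condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerth and Ramlau bounded the Ky Fan error of the MAP solution for a $B^s_{p,p}$ prior, $1\le p\le2$, with Gaussian noise and a discretized linear operator satisfying a two-sided smoothing condition of order $\beta>0$. Their bound grows with the number of measurements. We keep their estimator and assume that level $j$ has of order $2^{jd}$ wavelets. For every such operator we determine the worst-case error on a ball of the penalty norm, up to constants independent of the discretization. The formula covers noise levels $\sigma\le1$ and all regularization parameters up to the size at which the error is comparable to the radius of the ball.

Suppose also that $\varsigma=s+d/2-d/p>0$ and $p\varsigma+\beta>(p-1)d/2$; the second condition is automatic for $p=1$. Then an explicit parameter choice gives the rate $\sigma^\kappa$ with
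$$\kappa=\frac{\varsigma}{\varsigma+\beta}\cdot\frac{s+2\beta/p}{s+2\beta/p+d/2}.$$
For $p<2$ this is faster than the rate obtained by interpolation from known image-space estimates. On sufficiently fine discretizations no parameter choice improves it, even one that knows the solution.

**Overview**

1. Introduction
2. A convergence theorem
3. Convergence rates
4. Numerical examples

## 1. Introduction

### Starting question

*A deterministic error estimate uses only the norm of the noise. How fast does Tikhonov regularization with a sparsity penalty converge when the whole Gaussian distribution is taken into account?*

### Setting

- Let $\{\psi_\lambda\}$ be an orthonormal wavelet system. The indices on level $|\lambda|=j$ form a set $\Lambda_j$ with $c_\Lambda^{-1}2^{jd}\le|\Lambda_j|\le c_\Lambda2^{jd}$, as on a torus or a bounded domain.
- We keep the levels $0,\dots,J$, which contain $n$ coefficients, and put $L=2^J$. The Euclidean norm $\|\cdot\|$ of the coefficients is the $L^2$ norm.
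- For $1\le p\le2$ and $\varsigma=s+d(\frac12-\frac1p)\ge0$, the Besov norm is given by $\|x\|_{s,p}^p=\sum_\lambda2^{\varsigma p|\lambda|}|x_\lambda|^p$.
- The data are $y^\sigma=Ax^\dagger+\sigma\xi$, with $A\in\mathbb R^{m\times n}$ and $\xi\sim\mathcal N(0,I_m)$.

The Besov prior of Lassas, Saksman and Siltanen (2009) leads to the MAP solution
$$x_\alpha=\operatorname*{argmin}_{x\in\mathbb R^n}\ \|Ax-y^\sigma\|^2+\hat\alpha\|x\|_{s,p}^p,\qquad\hat\alpha=\alpha\sigma^2.\tag{1}$$
Throughout, the matrix $A$ satisfies the smoothing condition of Gerth and Ramlau,
$$A_l\|Dx\|\le\|Ax\|\le A_u\|Dx\|\quad(x\in\mathbb R^n),\qquad D=\operatorname{diag}(2^{-\beta|\lambda|}),\quad\beta>0.\tag{2}$$
In particular $m\ge n$. No diagonal structure or off-diagonal decay is assumed.

Dividing $A$, $y^\sigma$ and $\sigma$ by $A_u$ leaves $x_\alpha$ unchanged. We therefore take $A_u=1$, and write $a=A_l^2\in(0,1]$ and $\gamma=\varsigma+\beta$. The positive constants $c,C$, and those implied by $\asymp$, depend only on $p,s,\beta,d,c_\Lambda,a$.

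### The Ky Fan metric

The metric $\rho_K(X,Y)=\inf\{\epsilon>0:\mathbb P(\|X-Y\|>\epsilon)<\epsilon\}$ is at most $1$ and metrizes convergence in probability. Its definition gives
$$\begin{aligned}\mathbb P(\|X-Y\|>\epsilon)\le\epsilon'&\ \Rightarrow\ \rho_K(X,Y)\le\max\{\epsilon,\epsilon'\},\\ \mathbb P(\|X-Y\|\ge\epsilon)\ge\epsilon'&\ \Rightarrow\ \rho_K(X,Y)\ge\min\{\epsilon,\epsilon'\}.\end{aligned}\tag{3}$$

### Earlier rates

For $\varsigma>0$ put
$$\kappa(t)=\frac\varsigma\gamma\cdot\frac t{t+d/2},$$
which is increasing in $t$.

- Gerth and Ramlau (2013, 2014) combine the deterministic estimate of Daubechies, Defrise and De Mol (2004) with a bound on the noise norm due to Neubauer and Pikkarainen (2008). Gerth, Hofinger and Ramlau (2017) develop this approach further. Balancing the resulting bound against the truncation error $L^{-\varsigma}$, with $m\asymp n$, gives the exponent $\kappa(\varsigma+\beta)$.
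- Agapiou and Wang (2024, Theorem 2.6) treat $p=1$ and integer $s>d$ under white noise, also for nonlinear operators. They obtain a bounded penalty and an image-space error of order $\sigma^{(s+\beta)/(s+\beta+d/2)}$. Interpolation turns these two bounds into the $L^2$ exponent $\kappa(s+\beta)$. To our knowledge, no larger exponent was available for (1) under (2) and a bound on $\|x^\dagger\|_{s,p}$.
- Weidling, Sprung and Hohage (2020) and Hohage and Miller (2019) prove statistical rates in Besov norms of smoothness zero. Miller and Hohage (2022) use a loss of integrability below $2$ when $p<2$. Rastogi, Bubba, Helin and Ratti (2026) bound prediction and $\ell^1$ errors under random design.

We show that the exact exponent is $\kappa(s+2\beta/p)$, provided that $\varsigma>0$, condition (5) below holds, and the discretization is fine enough (Theorem 7). For $p<2$ the three exponents are strictly increasing. For $p=2$ they all equal the classical Hilbert scale exponent.

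The new exponent comes from a two-sided error formula in $\sigma$, $\alpha$ and the discretization (Theorem 6). Both results concern the estimator (1). Other estimators can be faster, as we explain at the end of Section 3.

### Notation for the error estimates

Let $q=\gamma p/(p-1)$ if $p>1$, and $q=\beta+d$ if $p=1$. In both cases $q>\beta$. For $t>0$ define
$$K(t)=\Big(\frac{t^{2-p}}{\hat\alpha}\Big)^{1/(p\gamma)},\qquad\omega_j(t)=\min\{1,(2^{-j}K(t))^q\},$$
$$\Psi(t)=t\min\{L,K(t)\}^\beta,\qquad V=\sigma\Big(\sum_{j=0}^J2^{(2\beta+d)j}\omega_j(\sigma)^2\Big)^{1/2},$$
and put $\Psi(0)=0$. Here $K(t)$ is the finest scale on which a data coefficient of size $t$ survives the penalty. The function $\Psi$ will bound the effect of a perturbation of norm $t$, and $V$ will measure the reconstruction from pure noise.

The functions $K,\omega_j,\Psi$ are nondecreasing. For $M\ge1$,
$$\Psi(Mt)\le M^2\Psi(t),\qquad\omega_j(Mt)\le M^C\omega_j(t).\tag{4}$$
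The sum defining $V$ stays bounded as $J\to\infty$ exactly when $q>\beta+d/2$, that is, when
$$p\varsigma+\beta>(p-1)d/2.\tag{5}$$
With $k=\min\{L,K(\sigma)\}$, summing geometric series gives
$$V\ge c\sigma k^{\beta+d/2}\ \text{ if }k\ge1,\qquad V\le C\sigma k^{\beta+d/2}\ \text{ if (5) holds.}\tag{6}$$

**Theorem (Gaussian concentration and isoperimetry; see Ledoux, 2001).** *Let $f:\mathbb R^m\to\mathbb R$ be $\ell$-Lipschitz, and let $F\subset\mathbb R^m$ be closed with $\mathbb P(\xi\in F)\ge\frac12$. For $t>0$,*
$$\mathbb P(|f(\xi)-\mathbb Ef(\xi)|>\ell t)\le2e^{-t^2/2},\qquad\mathbb P(\operatorname{dist}(\xi,F)>t)\le e^{-t^2/2}.\tag{7}$$

## 2. A convergence theorem

For a fixed discretization, Gerth and Ramlau prove convergence when $\hat\alpha\to0$ and $|\ln\sigma|/\alpha\to0$. Under (2) we obtain a necessary and sufficient condition that allows the discretization to vary.

**Theorem 1.** *Let $\varsigma>0$, and let $\mathbf x^\dagger$ be a coefficient sequence with $\|\mathbf x^\dagger\|_{s,p}<\infty$ and $\mathbf x^\dagger_\nu\ne0$ for some index $\nu$. Consider a sequence of problems satisfying (2) with fixed $a$, in which $\sigma\to0$ while $\alpha$, $m$, $A$ and $J\ge|\nu|$ may vary. Let $x^\dagger$ be the truncation of $\mathbf x^\dagger$. Then*
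$$\rho_K(x_\alpha,x^\dagger)\to0\quad\Longleftrightarrow\quad\hat\alpha\to0\ \text{ and }\ V\to0.$$

The main idea is to compare $x_\alpha$ with the reconstruction from pure noise. That reconstruction is the shrinkage of an odd Lipschitz function of $\xi$. Each coordinate of this function has size $\sigma$, whatever the dimension.

The shrinkage form of the optimality condition is that of Daubechies, Defrise and De Mol (2004). Van de Geer and Wainwright (2017) and Bellec and Tsybakov (2016) combine Lipschitz dependence on the noise with Gaussian concentration to study prediction errors. We apply that idea to single coordinates.

### The optimality system

Put
$$U=AD^{-1},\qquad G=U^TU,\qquad\theta=Dx^\dagger,\qquad h=D(x_\alpha-x^\dagger),\qquad z=\sigma U^T\xi.$$
Then $aI\le G\le I$ and $z\sim\mathcal N(0,\sigma^2G)$. Write $|h|_\beta^2=\sum_\lambda2^{2\beta|\lambda|}h_\lambda^2$, so that $|h|_\beta=\|x_\alpha-x^\dagger\|$.

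With $\mu_j=\frac p2\hat\alpha2^{\gamma pj}$, the optimality condition for (1) is
$$Gh+v=z,\qquad v_\lambda\in\mu_{|\lambda|}\,\partial\big(\tfrac1p|\cdot|^p\big)(\theta_\lambda+h_\lambda).\tag{8}$$
By strong convexity, (8) has a unique solution for any $\theta$, $z$ and any symmetric $G$ with $aI\le G\le I$.

Let $S_j=(\mathrm{id}+\mu_j\partial(\frac1p|\cdot|^p))^{-1}$ and $R_j=\mathrm{id}-S_j$. Both maps are odd, nondecreasing and $1$-Lipschitz. Let $S$ and $R$ apply them coordinatewise. In terms of $u=h+v$, system (8) reads
$$\theta+h=S(\theta+u),\qquad v=R(\theta+u),\qquad u=z+(I-G)h.\tag{9}$$

**Lemma 2.**

(a) *For real $t,t'$,*
$$|R_j(t)-R_j(t')|\le2R_j(|t-t'|/2),\qquad|S_j(t)-S_j(t')|\ge2S_j(|t-t'|/2).$$

(b) *For $t>0$, $\ \frac12\min\{t,\mu_jt^{p-1}\}\le R_j(t)\le\min\{t,\mu_jt^{p-1}\}$.*

(c) *For $t>0$, $S_j(t)\le Ct\omega_j(t)$. If $p>1$ or $2^j\le K(t)$, then also $S_j(t)\ge ct\omega_j(t)$.*

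(d) *For $w\in\mathbb R^n$, $|S(w)|_\beta\le C\Psi(\|w\|)$.*

*Proof.* On $[0,\infty)$, the map $S_j$ equals $(t-\mu_j)_+$ if $p=1$. If $p>1$, it is the inverse of the increasing concave function $t+\mu_jt^{p-1}$. Hence $R_j$ is concave on $[0,\infty)$, with $R_j(0)=0$. The first inequality in (a) follows from concavity if $t,t'$ have opposite signs, and from subadditivity otherwise. The second follows because the absolute increments of $R_j$ and $S_j$ add up to $|t-t'|$.

For (b) and (c), put $\tau=S_j(t)/t$ and
$$\zeta=\mu_jt^{p-2}=\tfrac p2\big(2^j/K(t)\big)^{p\gamma}.$$
If $p=1$, then $\tau=(1-\zeta)_+$, which gives both statements. If $p>1$, then $\tau+\zeta\tau^{p-1}=1$. Distinguishing $\tau\le\frac12$ from $\tau>\frac12$ gives (b). Moreover,
$$\min\{\tfrac12,(2\zeta)^{-1/(p-1)}\}\le\tau\le\min\{1,\zeta^{-1/(p-1)}\},$$
which gives (c).

Since $q>\beta$, we have $2^{\beta j}\omega_j(t)\le\min\{L,K(t)\}^\beta$ for $j\le J$. Together with $|S_j(w_\lambda)|\le C|w_\lambda|\omega_j(\|w\|)$, this proves (d). ∎

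By (9) and Lemma 2(a),
$$h=S(u)+g,\qquad g:=R(u)-R(\theta+u),\qquad|g_\lambda|\le2|R(\theta)_\lambda|.\tag{10}$$

**Lemma 3.** *Let $\Delta$ denote differences between the quantities in (8) and (9) for $(\theta,z)$ and for $(\theta',z')$.*

(a) *If $\theta'=0$, then $\|\Delta u\|\le a^{-1}(\|\Delta z\|+2\|R(\theta)\|)$.*

(b) *If $\theta=\theta'$ and $z,z'$ differ only at $\lambda$, then $|\Delta z_\lambda|\le2|\Delta u_\lambda|$.*

(c) *If $z=z'$ and $\theta,\theta'$ agree outside an index set $\Gamma$, then $\|\Delta v\|\le\|(\Delta h)_\Gamma\|$.*

*Proof.* By (9) and (10), $\|\Delta u\|\le\|\Delta z\|+(1-a)(\|\Delta u\|+\|g\|)$. This gives (a).

From $G^2\le G$ and (8),
$$\|G\Delta h\|^2\le\langle\Delta z-\Delta v,\Delta h\rangle.$$
Monotonicity gives $\Delta v_\lambda\Delta h_\lambda\ge0$ wherever $\theta_\lambda=\theta'_\lambda$. In case (b) we obtain
$$|\Delta z_\lambda|\le|\Delta v_\lambda|+\|G\Delta h\|\le|\Delta v_\lambda|+\sqrt{|\Delta z_\lambda||\Delta h_\lambda|}.$$
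Therefore $|\Delta z_\lambda|\le2|\Delta v_\lambda|+|\Delta h_\lambda|\le2|\Delta u_\lambda|$. In case (c) we obtain $\|\Delta v\|^2=\|G\Delta h\|^2\le\|\Delta v\|\,\|(\Delta h)_\Gamma\|$. ∎

### Error estimates for an individual solution

**Proposition 4.** *For all $x^\dagger\in\mathbb R^n$, $\alpha,\sigma>0$ and $r\ge1$, with probability at least $1-e^{-r}$,*
$$\|x_\alpha-x^\dagger\|\le C\Big(|R(\theta)|_\beta+\Psi\big(\|R(\theta)\|+\sigma\sqrt r\big)+V\Big).$$

*Proof.* Let $u^0(\xi)$ be the vector $u$ for $\theta=0$. It is odd in $\xi$ by uniqueness, so $\mathbb Eu^0=0$. It is $(\sigma/a)$-Lipschitz by Lemma 3(a). Thus (7) gives
$$\mathbb P(|u^0_\lambda|>\sigma t/a)\le2e^{-t^2/2}\qquad\text{for every }\lambda.\tag{11}$$
Lemma 2(c) and (4) show that
$$|S_j(2u^0_\lambda)|\le C\sigma\omega_j(\sigma)\big(1+|u^0_\lambda|/\sigma\big)^C,\qquad j=|\lambda|.$$
Hence $\mathbb E|S(2u^0)|_\beta^2\le CV^2$. For a suitable $C$, Markov's inequality shows that the closed set $F=\{\xi:|S(2u^0(\xi))|_\beta\le CV\}$ has probability at least $\frac12$.

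By (7), with probability at least $1-e^{-r}$ there is $\xi'\in F$ with $\|\xi-\xi'\|\le\sqrt{2r}$. Lemma 3(a) then gives
$$u=u^0(\xi')+w,\qquad\|w\|\le C\big(\|R(\theta)\|+\sigma\sqrt r\big).$$
Since $|S_j(t+t')|\le|S_j(2t)|+|S_j(2t')|$, equation (10) yields
$$|h|_\beta\le2|R(\theta)|_\beta+|S(2u^0(\xi'))|_\beta+|S(2w)|_\beta.$$
Lemma 2(d) and (4) finish the proof. ∎

**Proposition 5.** *Let $t_0=\sqrt a/8$. For all $x^\dagger\in\mathbb R^n$, $\alpha,\sigma>0$ and $r\ge1$:*

(a) *If $p>1$ or $K(t_0\sigma)\ge1$, then $\mathbb P(\|x_\alpha-x^\dagger\|\ge cV)\ge\frac12$. In the remaining case, $V\le C\sigma$.*

(b) *If $K(t_0\sigma\sqrt r)\ge1$, then $\mathbb P(\|x_\alpha-x^\dagger\|\ge c\Psi(\sigma\sqrt r))\ge e^{-r}$.*

*Proof.* Put $t=t_0\sigma\sqrt r$. Fix $\lambda\in\Lambda_j$ and condition on all other coordinates of $z$. Then $z_\lambda$ is Gaussian with variance $\sigma^2/(G^{-1})_{\lambda\lambda}\ge a\sigma^2$.

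Suppose two values of $z_\lambda$ both give $|h_\lambda|<S_j(t)$. Lemma 2(a) gives $|\Delta u_\lambda|<2t$, so Lemma 3(b) gives $|\Delta z_\lambda|\le4t$. All such values therefore lie in an interval of length $4t$.

A standard normal variable $Z$ has hazard rate at most $1+x$ at $x\ge0$, so $\mathbb P(|Z|\ge x)\ge e^{-x-x^2/2}$. Consequently,
$$\mathbb P\big(|h_\lambda|\ge S_j(t)\big)\ge\mathbb P\big(|Z|\ge\sqrt r/4\big)\ge e^{-9r/32}\ge(3/4)^r.\tag{12}$$
For (b), take the largest $j$ with $2^j\le\min\{L,K(t)\}$, and use Lemma 2(c) and (4).

For (a), take $r=1$ and put $W=\sum_\lambda2^{2\beta|\lambda|}S_{|\lambda|}(t)^2$. The indices at which the event in (12) fails contribute at most $W/4$ to this sum in expectation. By Markov's inequality, $|h|_\beta^2\ge W/2$ with probability at least $\frac12$.

If $p>1$, then $W\ge cV^2$ by Lemma 2(c) and (4). If $p=1$ and $K(t)\ge1$, the level used for (b) gives $W\ge c\sigma^2k^{2\beta+d}\ge cV^2$, by (6). In the remaining case $k\le C$, and (6) gives $V\le C\sigma$. ∎

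Suppose now that $\|x^\dagger\|_{s,p}\le\varrho$, that is, $\sum_\lambda2^{\gamma p|\lambda|}|\theta_\lambda|^p\le\varrho^p$. Put
$$\bar b=\sigma\sqrt{\alpha\varrho^p},\qquad K_1=K(\bar b)=(\varrho/\bar b)^{1/\gamma}.$$
Lemma 2(b) gives $R_j(t)^2\le\mu_j|t|^p$. Also $|R(\theta)|_\gamma\le|\theta|_\gamma\le\varrho$, because $p\le2$. Summation and Hölder's inequality give
$$\|R(\theta)\|\le\bar b,\qquad|R(\theta)|_\beta\le\bar b^{\varsigma/\gamma}\varrho^{\beta/\gamma}=\bar bK_1^\beta.\tag{13}$$

*Proof of Theorem 1.* Take $\varrho=\|\mathbf x^\dagger\|_{s,p}$. By (6), $\Psi(\sigma)\le\sigma+CV$. Proposition 4, (4) and (13) therefore bound the error by
$$C\big(\bar b^{\varsigma/\gamma}\varrho^{\beta/\gamma}+r\sigma+rV\big)$$
with probability at least $1-e^{-r}$. If $\hat\alpha\to0$ and $V\to0$, this tends to zero for each fixed $r$. Convergence in probability follows.

Conversely, suppose that $|h|_\beta\to0$ in probability. Proposition 5(a) gives $V\to0$. Also $v_\nu=z_\nu-(Gh)_\nu\to0$ in probability. With probability tending to one, $|h_\nu|\le|\theta_\nu|/2$, and then $|v_\nu|\ge\mu_{|\nu|}(|\theta_\nu|/2)^{p-1}$. Hence $\hat\alpha\to0$. ∎

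## 3. Convergence rates

**Known rate (Gerth, Ramlau, 2013).** Let $\|x^\dagger\|_{s,p}\le\varrho$. Their rule selects $\alpha$ by equating an error bound with a failure probability. With its dependence on $m$ displayed, that bound has order
$$\Big(\sigma\sqrt{m+|\ln\sigma|+\alpha\varrho^p}\Big)^{\varsigma/\gamma}\Big(\varrho^p+\frac{m+|\ln\sigma|}\alpha\Big)^{\beta/(p\gamma)}.\tag{14}$$
In our notation, (14) equals $tK(t)^\beta$ at $t=\sigma\sqrt{m+|\ln\sigma|+\alpha\varrho^p}$.

### The exact error

Define
$$b=\bar b\min\{1,\bar bL^{s+\beta}/\varrho\},\qquad E(r)=\Psi(b+\sigma\sqrt r)+V.$$

**Theorem 6.** *Let $1\le p\le2$ and $\varsigma\ge0$, and let $A$ be any matrix satisfying (2). Let $0<\sigma\le1$, $\varrho>0$ and $0<\hat\alpha\le\varrho^{2-p}$. Then*
$$\sup_{\|x^\dagger\|_{s,p}\le\varrho}\rho_K(x_\alpha,x^\dagger)\ \asymp\ \min\Big\{1,\ \Psi\big(b+\sigma\sqrt{1+|\ln\sigma|}\big)+V\Big\}.\tag{15}$$
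*Moreover, for each $r\ge1$,*
$$\mathbb P\big(\|x_\alpha-x^\dagger\|>CE(r)\big)\le e^{-r}\quad\text{for every }x^\dagger\text{ in the ball},\tag{16}$$
$$\mathbb P\big(\|x_\alpha-x^\dagger\|\ge cE(r)\big)\ge e^{-r}\quad\text{for some }x^\dagger\text{ in the ball}.\tag{17}$$

The right side of (15) does not contain $m$. It is at most a constant times (14), because $b\le\bar b$ and $V\le C\sqrt n\,\Psi(\sigma)\le C\Psi(\sigma\sqrt m)$.

*Proof.* The condition on $\hat\alpha$ means that $K_1\ge1$. Put $\zeta=\bar bL^{s+\beta}/\varrho=L^{s+\beta}K_1^{-\gamma}$, and note that $s+\beta\ge\gamma$. If $K_1\le L$, then $\zeta\ge1$ and $b=\bar b$. If $\zeta<1$, then
$$K(b)^{p\gamma}=\zeta^{2-p}K_1^{p\gamma}\ge\zeta^pK_1^{p\gamma}\ge L^{p\gamma}.$$
In all cases, therefore,
$$K(b)\ge1,\qquad\Psi(b)=b\min\{L,K_1\}^\beta.\tag{18}$$

*Step 1: the upper bound.* Lemma 2(b) and Hölder's inequality on each level give
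$$\|R(\theta)\|^2\le\sum_{j\le J}\mu_j^2|\Lambda_j|^{2/p-1}(\varrho2^{-\gamma j})^{2(p-1)}\le C\hat\alpha^2\varrho^{2(p-1)}L^{2(s+\beta)}=C\bar b^2\zeta^2.$$
Together with (13), this shows that $\|R(\theta)\|\le Cb$.

It follows that $|R(\theta)|_\beta\le C\Psi(b)$. For $K_1\le L$ this is (13), and otherwise we use $|R(\theta)|_\beta\le L^\beta\|R(\theta)\|$. Proposition 4 now gives (16).

*Step 2: a solution that is shrunk strongly.* Let $\theta$ equal $t=\varrho2^{-\gamma j}N^{-1/p}$ on a set $\Gamma\subset\Lambda_j$ of size $N$, and vanish elsewhere. Both $D^{-1}\theta$ and $-D^{-1}\theta$ lie in the ball. With $X=\sqrt N\,t$, Lemma 2(b) gives
$$\|R(\theta)\|\ge\tfrac14\min\{X,\bar b^2/X\}.$$

If $K_1\le L$, take $N=1$ and $2^j\le K_1<2^{j+1}$. Then $X\asymp\bar b=b$.

If $K_1>L$, take $j=J$. As $N$ increases, $X$ is nonincreasing, starts above $\bar b$, and drops by at most a factor $\sqrt2$ per step. Choose the largest $N\le|\Lambda_J|$ with $X\ge\bar b$. Either $X\le\sqrt2\,\bar b$, or $N=|\Lambda_J|$ and $X\le C\bar b/\zeta$. Hence $X\ge\bar b^2/X\ge cb$.

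In both cases, (18) gives $2^{\beta j}\|R(\theta)\|\ge c\Psi(b)$.

*Step 3: this shrinkage causes an error for every $A$.* Let $(h^\pm,v^\pm)$ solve (8) for $\pm\theta$ with the same $z$. Fix $\lambda\in\Gamma$. If both $|h_\lambda^\pm|\le t/2$, then
$$v_\lambda^+-v_\lambda^-\ge2\mu_j(t/2)^{p-1}\ge R_j(t).$$
Otherwise $R_j(t)\le t\le2|h_\lambda^+|+2|h_\lambda^-|$. By Lemma 3(c),
$$\|R(\theta)\|\le\|v^+-v^-\|+2\|h^+_\Gamma\|+2\|h^-_\Gamma\|\le3\big(\|h^+_\Gamma\|+\|h^-_\Gamma\|\big).$$
This holds for every $z$. So for one of the two solutions, the error is at least $c\Psi(b)$ with probability at least $\frac12$.

By (4), $E(r)\le C\max\{\Psi(b),V,\Psi(\sigma\sqrt r)\}$. Proposition 5 supplies lower bounds for the last two terms whenever its hypotheses hold. If the hypothesis of (b) fails, then $t_0\sigma\sqrt r<b$ by (18), so $\Psi(\sigma\sqrt r)\le C\Psi(b)$. If that of (a) fails, then in the same way $V\le C\sigma\le Cb\le C\Psi(b)$. This proves (17).

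*Step 4: the Ky Fan metric.* By (18), $E(r)\ge\sigma$. Thus (3) and (16), with $r=1+|\ln\sigma|$, give the upper bound in (15).

Let $\bar\rho$ denote the supremum in (15). From (17) with $r=1$ we get $\bar\rho\ge c\min\{1,E(1)\}$. Now take $r=1+\frac12|\ln\sigma|$. By (4),
$$E(1+|\ln\sigma|)\le C\big(E(1)+\Psi(\sigma\sqrt r)\big),\qquad\Psi(\sigma\sqrt r)\le r\sigma k^\beta.$$
If $k^{d/2}\ge r$, then $\Psi(\sigma\sqrt r)\le CV\le CE(1)$ by (6). Otherwise
$$\Psi(\sigma\sqrt r)\le\sigma r^{1+2\beta/d}\le Ce^{-r},$$
and (3) and (17) give $\bar\rho\ge c\Psi(\sigma\sqrt r)$. The lower bound in (15) follows in both cases. ∎

The restriction on $\hat\alpha$ excludes no useful parameters. If $\hat\alpha>\varrho^{2-p}$, Steps 2 and 3 with $j=0$ and $N=1$ give a solution whose error is at least $c\varrho$ with probability at least $\frac12$.

### The optimal parameter choice

Put $s_*=s+2\beta/p$ and $Q=\varrho/\sigma$, and define
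$$\alpha_*=\varrho^{-p}Q^{d/(s_*+d/2)},\qquad E_*=\varrho\,Q^{-\kappa(s_*)}.$$

**Theorem 7.** *Let $1\le p\le2$, $\varsigma>0$ and $\varrho>0$, and assume (5). There is $\sigma_0>0$, depending only on $\varrho,p,s,\beta,d,c_\Lambda,a$, such that the following hold for $\sigma\le\sigma_0$ and every $A$ satisfying (2).*

(a) *For all $m,n$ and all $\|x^\dagger\|_{s,p}\le\varrho$,*
$$\rho_K(x_{\alpha_*},x^\dagger)\le CE_*.$$

(b) *If $\varrho L^{-\varsigma}\le E_*$, there is $x^\dagger$ with one nonzero coefficient and $\|x^\dagger\|_{s,p}\le\varrho$ such that*
$$\mathbb P\Big(\inf_{\alpha>0}\|x_\alpha-x^\dagger\|\ge cE_*\Big)\ge\tfrac12.$$
*Hence every parameter choice rule, even one depending on $y^\sigma$ and $x^\dagger$, has worst-case Ky Fan error at least $cE_*$.*

The hypothesis in (b) says that the worst-case truncation error does not already dominate. Condition (5) is necessary for a bound uniform in $n$. If it fails, then $p>1$ and $V\to\infty$ as $J\to\infty$. For fixed $\alpha$ and $\sigma$, Proposition 5(a) then gives $\rho_K(x_\alpha,x^\dagger)\ge\frac12$ for all large $J$.

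*Proof.* In this proof $K_1$ and $K_0:=K(\sigma)$ are evaluated at $\alpha_*$. Put $M=\alpha_*\varrho^p$ and $t=\sigma\sqrt M$, which is the value of $\bar b$ at $\alpha_*$. Then
$$K_0^\gamma=QM^{-1/p},\qquad K_1^\gamma=QM^{-1/2}.$$
Using $p(s_*+d/2)=p\varsigma+2\beta+d$, we see that $M,K_0,K_1$ are positive powers of $Q$, and that
$$\sigma K_0^{\beta+d/2}=tK_1^\beta=\varrho K_1^{-\varsigma}=E_*.\tag{19}$$
For small $\sigma$ we have $1\le K_0\le K_1$, $E_*\le1$ and $1+|\ln\sigma|\le M$. Part (a) follows from Theorem 6, (6) and (19).

In (b) we have $K_1\le L$. Choose $j_1$ with $2^{j_1}\le K_1<2^{j_1+1}$, an index $\nu\in\Lambda_{j_1}$, and $\theta=te_\nu$, where $e_\nu$ is a coordinate vector. Then $x^\dagger=D^{-1}\theta$ lies in the ball. We treat two ranges of $\alpha$. Each is handled on a single event whose probability tends to one as $Q\to\infty$, uniformly in $A$, $m$ and $n$.

*The range $\alpha\le\alpha_*$: too much noise is reconstructed.* Fix $\eta\in(0,\frac12]$ with $\eta^{p\gamma}\le\sqrt a/4$. Choose $j_0$ with $2^{j_0}\le\eta K_0<2^{j_0+1}$, and put $N=|\Lambda_{j_0}|$. Since $j_0<j_1$, the vector $\theta$ vanishes on this level. For $\lambda\in\Lambda_{j_0}$, (8) gives
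$$|v_\lambda|\le\mu_{j_0}\sigma^{p-2}(\sigma+|h_\lambda|)\le\tfrac{\sqrt a}4(\sigma+|h_\lambda|).$$

Choose a constant integer $\ell\ge0$ such that the levels below $j_0-\ell$ contain at most $N/2$ indices. Let $\Pi$ be the orthogonal projection onto the vectors that are supported on $\Lambda_{j_0}$ and orthogonal to all $Ge_\lambda$ with $|\lambda|<j_0-\ell$. Its rank is at least $N/2$, and it does not depend on $\alpha$. Applying $\Pi$ to $z=v+Gh$ gives
$$\|\Pi z\|\le\tfrac14\sigma\sqrt{aN}+2\cdot2^{-\beta(j_0-\ell)}|h|_\beta.$$

On the range of $\Pi$, the covariance of $\Pi z$ is at least $a\sigma^2I$. By Chebyshev's inequality for the chi-square distribution, $\|\Pi z\|\ge\frac12\sigma\sqrt{aN}$ with probability tending to one. On this event,
$$|h|_\beta\ge c\sigma2^{j_0(\beta+d/2)}\ge cE_*\qquad\text{for all }\alpha\le\alpha_*.$$

*The range $\alpha\ge\alpha_*$: the coefficient at $\nu$ is not recovered.* Put $c_1=2^{-2-p\gamma}$. By (19), it suffices to show that the event
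$$|h|_\beta\le\tfrac12c_1t\,2^{\beta j_1}\quad\text{for some }\alpha\ge\alpha_*\tag{20}$$
has probability tending to zero.

Let $J'=\min\{J,\lceil\beta^{-1}\log_2Q\rceil\}$. Since $K_1\le Q^{1/\beta}$, we have $J'\ge j_1$. Primes will denote restriction to the levels up to $J'$. These contain $n'$ indices, where $|\Lambda_{j_1}|\le n'\le CQ^{d/\beta}$. We may assume that
$$|z_\nu|\le\varrho,\qquad\|z'\|\le n'\sigma,$$
because this fails with probability at most $Q^{-2}+1/n'$.

Take $\alpha$ as in (20). Then $|h_\nu|\le c_1t/2\le t/2$ and $\|h\|\le|h|_\beta\le\varrho$. By (8),
$$c_1t\,\frac\alpha{\alpha_*}\le\mu_{j_1}(t/2)^{p-1}\le v_\nu\le|z_\nu|+\|h\|\le2\varrho.\tag{21}$$
In particular $\alpha\le2Q\alpha_*/c_1$.

The part of $h$ above level $J'$ has norm at most $\varrho/Q=\sigma$. Thus $(h',v')$ solves (8) for the principal submatrix $G'$, with a right side $\tilde z$ satisfying $\|\tilde z-z'\|\le\sigma$. Let $(\tilde h,\tilde v,\tilde u)$ be the solution for $G'$ and $\tilde z$ with $\theta=0$. Lemma 3(c) with $\Gamma=\{\nu\}$ gives
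$$v_\nu\le|h_\nu|+|\tilde h_\nu|+|\tilde v_\nu|=|h_\nu|+|\tilde u_\nu|.$$
Let $w(\alpha)$ be the vector $u$ for $G'$, $z'$ and $\theta=0$. By Lemma 3(a), $\|\tilde u-w(\alpha)\|\le\sigma/a$. Together with (21), this gives
$$|w_\nu(\alpha)|\ge c_1t/2-\sigma/a.\tag{22}$$

It remains to rule out (22) uniformly in $\alpha$. We display the parameter of $S_j$ as a superscript. If $\tau=S_j^{\alpha'}(y)$ and $\alpha\ge\alpha'$, then $S_j^\alpha\big(\tau+\frac\alpha{\alpha'}(y-\tau)\big)=\tau$. Hence
$$|S_j^\alpha(y)-S_j^{\alpha'}(y)|\le(\alpha/\alpha'-1)|y|.$$
Since $w(\alpha)=z'+(I-G')S^\alpha(w(\alpha))$ and $\|w(\alpha')\|\le\|z'\|/a$, it follows that
$$\|w(\alpha)-w(\alpha')\|\le a^{-2}(\alpha/\alpha'-1)\|z'\|.$$

Cover $[\alpha_*,2Q\alpha_*/c_1]$ by a geometric grid of ratio $1+1/n'$. It has at most $Q^C$ points, and passing to the grid point below $\alpha$ changes $w$ by at most $\sigma/a^2$. For large $M$, (22) therefore forces $|w_\nu|>c_1t/4$ at some grid point.

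At each grid point, $w$ is an odd $(\sigma/a)$-Lipschitz function of $\xi$, so (11) applies. The union bound gives probability at most $2Q^C\exp(-a^2c_1^2M/32)$. This tends to zero because $M$ is a positive power of $Q$.

Both ranges are thus handled with probability at least $\frac12$ for small $\sigma$. The final assertion of (b) follows from (3). ∎

### A rule that does not use $\varrho$

The balancing principle of Lepskii (1990) attains the same rate. For integers $0\le i\le i_{\max}=\lceil\frac2d\log_2\frac1\sigma\rceil$, put
$$\alpha_i=\sigma^{-p}2^{-ip\gamma},\qquad V_i=\sigma2^{i(\beta+d/2)}.$$
Let $\hat\imath$ be the smallest $i$ such that $\|x_{\alpha_i}-x_{\alpha_l}\|\le2C_0V_l$ for all $l$ with $i\le l\le i_{\max}$.

**Corollary 8.** *Under the assumptions of Theorem 7(a), there is a constant $C_0$, independent of $\varrho$, for which $\rho_K(x_{\alpha_{\hat\imath}},x^\dagger)\le CE_*$ when $\sigma$ is small enough. The threshold for $\sigma$ does not depend on $m$ or $n$.*

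*Proof.* Let $i_*$ be the smallest $i$ with $2^i\ge K_0$. For small $\sigma$, (19) gives $i_*\le i_{\max}$ and $V_{i_*}\asymp E_*$. Also $r:=1+2|\ln\sigma|\le K_0^{d/2}$.

For $i\ge i_*$ we have $\alpha_i\le\alpha_*$, and $K(\sigma)=2^i$ at the parameter $\alpha_i$. At this parameter,
$$\Psi(b)\le E_*\le V_i,\qquad\Psi(\sigma\sqrt r)\le V_i,\qquad V\le CV_i.$$
By (16), for a suitable $C_0$ we have $\|x_{\alpha_i}-x^\dagger\|\le C_0V_i$ for all $i\ge i_*$, except with probability at most $(i_{\max}+1)\sigma^2\le E_*$. In that case $\hat\imath\le i_*$, so $\|x_{\alpha_{\hat\imath}}-x^\dagger\|\le3C_0V_{i_*}$. Now apply (3). ∎

### Remarks

- *The gain requires a smaller parameter.* The usual choice for the image-space error is $\alpha\varrho^p\asymp Q^{d/(s+\beta+d/2)}$. Under the assumptions of Theorem 7(b), Theorem 6 shows that this choice has exactly the exponent $\kappa(s+\beta)$.
- *Comparison with other estimators.* For operators with a wavelet–vaguelette decomposition, the minimax exponent is $\min\{s/(s+\beta+d/2),\varsigma/\gamma\}$, up to logarithms. See Donoho (1995) and, for $d=1$ and $s+\beta>1/p$, Johnstone and Paul (2013, Theorem 3.1). We have $\kappa(s_*)<\varsigma/\gamma$, and for $p<2$,
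$$\frac1{\kappa(s_*)}-1=\frac{\beta+d/2}s\cdot\frac{1+2\beta/(p\varsigma)}{1+2\beta/(ps)}>\frac{\beta+d/2}s.$$
Under its assumptions, Theorem 7(b) thus shows that for $p<2$ no tuning of (1) reaches the minimax exponent on the ball of its own penalty.

## 4. Numerical examples

The values in this section are computed from the theorems; no simulations are involved.

Consider convolution on the $d$-dimensional torus with Fourier multipliers $(1+|l|^2)^{-\beta/2}$, $l\in\mathbb Z^d$, and use periodized Meyer wavelets. The image of the first $n$ wavelets consists of trigonometric polynomials of degree at most $CL$. Sample it on a uniform grid of $m\ge CL^d$ points.

The discrete Parseval identity and the wavelet characterization of $H^{-\beta}$ give (2) with $A_l\asymp A_u\asymp\sqrt m$. After normalization, the noise level is of order $\sigma/\sqrt m$. For $p=1$, the exponents of this noise level are:

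| $(d,s,\beta)$ | From (14), balanced with truncation | By interpolation | Exact (Theorem 7) |
|---|---|---|---|
| $(1,1,1)$ | $1/4$ | $4/15$ | $2/7$ |
| $(1,3,2)$ | $1/2$ | $50/99$ | $14/27$ |
| $(2,2,1)$ | $1/3$ | $3/8$ | $2/5$ |

The first row has the parameters of the one-dimensional experiments of Gerth and Ramlau. If the noise per sample is fixed and $m\to\infty$, the bound (14) does not tend to zero. Theorem 7(a) gives $\rho_K(x_{\alpha_*},x^\dagger)=O(m^{-1/7})$ in this case, uniformly in all $n$ resolved by the grid.
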